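\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\syn}[1]{\langle #1\rangle}
\newcommand{\ttp}{\mathtt p}
\newcommand{\ttq}{\mathtt q}
\newcommand{\tty}{\mathtt y}
\newcommand{\tto}{\mathtt o}
\newcommand{\pl}{{+}}
\newcommand{\dm}{{\diamond}}

\title{Observer-Independent Obstructions to Finite and\\
Finite-State Relative-Prime Presentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

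\begin{document}
\maketitle

\begin{abstract}
A language $L$ and a morphism $h$ into a finite monoid, called an observer,
determine a canonical grammar on the prime classes of $\equiv_L\cap\ker h$.
Kuriyama showed that this grammar may need a regular family of rules (FSRP)
rather than a finite one (FRP), even when prime factorization is unique.  In
his examples a different observer removes the defect.  We ask whether this is
always possible.

For regular languages it is: every observer has a refinement with FRP.  For
deterministic context-free languages it is not, at either level.  We construct
a language that has unique factorization and FSRP for one observer, but has
FRP for no observer.  We also construct a substitutable language with FRP from
which the deletion of a single word leaves a language that has finitely many
primes for a three-element observer, but has FSRP for no observer.  Thus FRP,
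FSRP and finiteness of the prime spectrum define a strict hierarchy of
languages, and not only of pairs.  Both lower bounds come from a rigidity
theorem: on the languages we construct, every observer with FSRP is constant
on certain prescribed infinite syntactic classes.
\end{abstract}

\section{Introduction}

A substitutable language with finitely many prime syntactic classes has a
finite canonical grammar, and Clark used this grammar as a target for strong
learning~\cite{Clark2013}.  Kuriyama~\cite{Kuriyama} carried the construction
over to the congruence $\theta_{L,h}=\equiv_L\cap\ker h$, where $h$ is a
morphism into a finite monoid.  A finite set of primes can then support
infinitely many valid rules.  He therefore distinguished the finite relative
presentation property (FRP) from its finite-state version (FSRP), separated the
two by pairs with unique factorization (UF), and asked whether a finite prime
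spectrum implies FSRP for $h$-substitutable context-free languages.

These are properties of a pair $(L,h)$.  The language is given, however, while
the observer is chosen.  The two separating languages of~\cite{Kuriyama},
$\{a,b\}^+$ and $\{c^nwd^n:n\ge0,\ w\in\{a,b\}^+\}$, both acquire FRP when the
$36$-element monoid used there is replaced by the test for the empty word.  This
suggests the following question.
\begin{quote}
\emph{Can every failure of finite presentation be repaired by changing the
observer, or can the failure belong to the language?}
\end{quote}
The distinction is the one between an ambiguous grammar and an inherently
ambiguous language~\cite{Parikh}.  A negative answer requires control of all
finite monoids at once.  There is no monotonicity to exploit, since we shall
see that refining an observer can both create and destroy FRP.

\paragraph{Main contributions.}
Call $h$ \emph{admissible} for $L$ if $L$ is $h$-substitutable and $(L,h)$ is
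unit-separated.  The answer has three parts.
\begin{enumerate}[leftmargin=2.2em]
\item For a regular language, every observer has an admissible refinement with
FRP (Theorem~\ref{thm:repair}).
\item A deterministic context-free language has a finite prime spectrum for an
admissible three-element observer, but has FSRP for no observer
(Theorem~\ref{thm:no-fsrp}).
\item A deterministic context-free language has UF and FSRP for an admissible
observer, but has FRP for no observer (Theorem~\ref{thm:no-frp}).
\end{enumerate}
The negative statements cover all finite observers, admissible or not.  The
second result answers the question of~\cite[Section~17]{Kuriyama} on non-FSRP
pairs, in a form independent of the observer.  The third uses a $24$-element
monoid with UF and without FRP, which answers the question asked there about
witnesses with fewer than $36$ elements.  No proof is computer-assisted.

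The mechanism is as follows.  Our grammar has two letters $a,b$ that expand to
words with a common long beginning and a common long ending.  These can be
chosen so that a given finite observer cannot locate the boundary between a run
of $a$'s and a run of $b$'s.  If the observer has finitely many primes and
splits the syntactic class of $a$, some prime must then straddle such a
boundary.  The grammar places these boundaries between neighbouring
constituents of a nested recursion.  Straddling primes stay out of step with
the recursion to any depth, and FSRP fails.  The second result follows by
making the language itself split the class of $a$.  For the third we use the
same principle to forbid every refinement of a finite defective quotient.

\section{Related work and positioning}

Substitutability was introduced as a learning condition by Clark and
Eyraud~\cite{ClarkEyraud}.  Primes and valid rules are due to
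Clark~\cite{Clark2013}, and substitutability under a finite typing to
Kuriyama~\cite{KuriyamaTyping}.  The closest work is~\cite{Kuriyama}.  From it
we take the relative definitions, Lemma~\ref{lem:basic}, and the idea of
recognizing valid rules by an automaton that stores products of suffixes.

\paragraph{Varying the observer.}
It is verified in~\cite[Section~12]{Kuriyama} that every proper quotient of the
$36$-element observer has FRP.  That statement concerns the coarsenings of one
observer.  Optimization over all observers appears
in~\cite{KuriyamaCompression,KuriyamaTradeoffs}, where the objectives are
monoid size, fragmentation of classes and characteristic-data cost.  We know of
no earlier result excluding FRP or FSRP for all observers of a language that
admits a finite prime spectrum.

\paragraph{Rewriting systems and finite semigroups.}
Our base language is a congruence class of a monadic rewriting
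system~\cite{BookOtto}, and Lemma~\ref{lem:handles} verifies a strong form of
the NTS property~\cite{BoassonSenizergues}.  Its substitutability comes from
Adian's theorem on cycle-free presentations~\cite{Adian,Remmers}.  The Ramsey
argument for idempotents, the groups in a minimal ideal, and the stability
argument in Lemma~\ref{lem:generic} are standard finite semigroup
theory~\cite{Pin}.

\section{Relative classes and observer-free presentation levels}

Let $L\subseteq\Sigma^*$.  A \emph{context} of $u$ is a pair $(x,y)$ with
$xuy\in L$, and $u$ is \emph{live} if it has a context.  We write $u\equiv_Lv$
if $u$ and $v$ have the same contexts, and $\syn u$ for the syntactic class of
$u$.  An \emph{observer} is a morphism $g:\Sigma^*\to M$ with $M$ finite.  The
classes of $\theta_{L,g}=\equiv_L\cap\ker g$ are the \emph{relative classes},
written $[u]$.  The pair $(L,g)$ is \emph{unit-separated} if
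$[\eps]=\{\eps\}$.  The language is \emph{$g$-substitutable} if any two words
with equal $g$-values and a common context are syntactically equivalent.

A live class other than $[\eps]$ is \emph{prime} if it is not a setwise product
$X\cdot Y$ of two classes other than $[\eps]$.  An \emph{exact prime
factorization} expresses a class as a setwise product of primes.  UF means that
every live non-unit class has exactly one.  The \emph{quotient product} of a
sequence of classes is the class containing their setwise product.  A rule
$P\to P_1\cdots P_k$ on primes, with $k\ge2$, is \emph{correct} if its
right-hand side has quotient product $P$.  It is \emph{valid} if, in addition,
no proper contiguous block of length at least two has a prime quotient product.
Let $\Val_P$ be the set of valid right-hand sides for $P$.  A pair with
finitely many primes has \emph{FRP} if every $\Val_P$ is finite, and
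\emph{FSRP} if every $\Val_P$ is regular.  Both properties depend only on the
live classes.

\begin{lemma}[{\cite[Theorem~4.4 and Lemma~5.3]{Kuriyama}}]
\label{lem:basic}
For every pair $(L,g)$, each live non-unit class has an exact prime
factorization, and each correct rule is derivable by valid rules.
\end{lemma}

Under unit separation, an exact factorization of $[w]$ into non-unit classes
cuts $w$ into nonempty pieces, one from each factor.  In particular, the class
of a live letter is prime.

\begin{definition}[Observer-free levels]
Let $\mathbf{FRP}$, $\mathbf{FSRP}$ and $\mathbf{FPS}$ be the classes of
languages having an admissible observer with, respectively, FRP, FSRP and a
finite prime spectrum.
\end{definition}

\begin{definition}[Intact sets]
A set of words is \emph{intact} for $g$ if $g$ is constant on it.
\end{definition}

Products of intact sets are intact.  A syntactic class is intact exactly when
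it is a single relative class.

\section{Repairing a finite quotient by a length threshold}

\begin{theorem}[Regular repair]
\label{thm:repair}
Let $L$ be regular and let $h$ be an observer.  There is an admissible observer
$g$ with $\ker g\subseteq\ker h$ such that $(L,g)$ has FRP.
\end{theorem}

\begin{proof}
Let $\mu$ be the product of $h$ and the syntactic morphism of $L$.  Choose a
nonempty preimage of each idempotent of $\mu(\Sigma^+)$, and let $n\ge2$ be a
common multiple of their lengths.  Each of these idempotents then has a
preimage of length exactly $n$.  Let $g$ identify two distinct words when both
have length at least $n$ and their $\mu$-values agree.  Then
$\theta_{L,g}=\ker g$ has finite index, and $g$ is admissible.

Suppose that $w$ is live, $|w|\ge n$, and $\mu(w)$ is idempotent.  The class
$[w]$ contains a word $v$ of length $n$, and also $v^2$.  Every nontrivial cut
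of $v$ gives two singleton classes.  Hence $[w]$ is prime.

Let $P\to P_1\cdots P_k$ be correct, and choose $w_i\in P_i$.  For
$2\le i<j\le k+1$, colour $\{i,j\}$ by $\mu(w_i\cdots w_{j-1})$.  If $k$ is
large, Ramsey's theorem gives a monochromatic set of $n+1\ge3$ indices, and its
colour is idempotent.  Its extreme indices delimit a proper block of at least
$n$ primes, whose quotient product is prime by the preceding paragraph.  Valid
rules therefore have bounded length.
\end{proof}

\section{Prime returns along a nested recursion}

Both lower bounds use one consequence of FSRP.  A \emph{periodic prime cutting}
of a nonempty word $\lambda$ is a nonempty set of cut points in
$\cdots\lambda\lambda\lambda\cdots$, invariant under the shift by $|\lambda|$,
such that each piece between consecutive cut points lies in a prime.

\begin{lemma}[Nested return lemma]
\label{lem:return}
Let $L$ be $h$-substitutable for some observer $h$, and let $(L,g)$ be
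unit-separated with FSRP.  Let $x$ be a live letter with
$\lambda x\rho\equiv_Lx$.  Assume that distinct powers of $\lambda$ are
syntactically inequivalent, and likewise for $\rho$.  Given periodic prime
cuttings of $\lambda$ and $\rho$, some word
\[
  u\,\lambda^i\,x\,\rho^j\,v
\]
lies in a prime of $(L,g)$, where $u$ is a nonempty suffix of $\lambda$
starting at a cut point and $v$ is a nonempty prefix of $\rho$ ending at a cut
point.
\end{lemma}

\begin{proof}
A family of words with a common context meets at most $|h(\Sigma^*)|$ syntactic
classes.  Prefixes of words of $\Val_P$ that have the same residual have a
common completion, so the words in their products have a common context.  By
FSRP there is therefore a finite union $F$ of syntactic classes that contains
every prime and the product of every prefix of a valid right-hand side.

Put $W_n=\lambda^nx\rho^n$.  For a factor containing the central $x$, let $i$
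and $j$ count its complete displayed copies of $\lambda$ and $\rho$.  There is
a constant $K$, independent of $n$, such that
\begin{enumerate}[label=(\alph*),nosep]
\item every factor of $\lambda^n$ or $\rho^n$ in $F$ has length at most $K$;
\item every factor in $F$ containing the central $x$ has $|i-j|\le K$.
\end{enumerate}
Indeed, adding boundedly many letters at the ends turns a factor in (a) into a
power of $\lambda$ or $\rho$.  It turns a factor in (b) into a word equivalent
to $\lambda^{i-j}x$ or $x\rho^{j-i}$.  Only finitely many syntactic classes
arise from $F$ in this way, which proves (a).  If several words $\lambda^dx$
are equivalent, their factors $\lambda^d$ have a common context, so there are
at most $|h(\Sigma^*)|$ of them.  The same holds for $x\rho^d$, which proves
(b).

The words $W_n$ lie in finitely many relative classes.  Fix an exact prime
factorization of each class and cut $W_n$ accordingly.  By (a), the piece $V$
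containing the central $x$ omits only boundedly many letters of $W_n$.  Now cut
$V$ afresh.  Keep the pieces of the two periodic cuttings that lie inside $V$
on the appropriate side of $x$, and cut the rest into letters.  Every
nonperiodic cut point is within bounded distance of $x$ or of an end of $V$.

For large $n$ this gives a correct rule for the prime $[V]$.  Derive it by
valid rules, and follow the derivation tree from the root to the leaf $x$.
Each node on this path spans a factor of $V$ lying in a prime.  Passing to the
next node removes from the left a word of $F$, so $i$ drops by at most $K$.
Since $i$ falls from $n-O(1)$ to $0$, some node has $|i-n/2|\le K$, and then
$|j-n/2|\le2K$ by (b).  For large $n$ both ends of its factor are periodic cut
points.
\end{proof}

\section{A cancellative skeleton language}
\label{sec:skeleton}

Put $\Theta=\{a,b,x_a,x_b,y_a,y_b,z_a,z_b\}$, $\bar a=b$ and $\bar b=a$.  The
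alphabet $\Gamma$ consists of the \emph{left letters}
$\Theta\cup\{c,d_0,d_1,d_2,e,f\}$, a \emph{right letter} $\tilde\gamma$ for
each left letter $\gamma$, and two \emph{neutral letters} $\#,\natural$.  The
\emph{mirror image} of a word is obtained by reversing it and exchanging each
$\gamma$ with $\tilde\gamma$.  The word
\[
  \sigma=\#\,a\,f\,\tilde f\,\tilde a\,\#
\]
is its own mirror image.  Consider the following twelve rules, where
$t\in\{a,b\}$, together with their mirror images:
\begin{equation}
\label{eq:rules}
\begin{aligned}
y_t&\to\bar t\,y_t\,t\,t, & z_t&\to t\,t\,z_t\,\bar t, & x_t&\to y_t\,x_t\,z_t,\\
f&\to x_a\,f\,x_b, & a&\to\sigma\,a\,e,\\
t&\to c\,\sigma\,t\,\sigma\,d_0,\qquad & b&\to\natural\,b\,d_1,\qquad
  & e&\to\natural\,e\,d_2.
\end{aligned}
\end{equation}
Every letter also counts as a terminal.  Let $R$ be the set of words derived
from $a$, including $a$, and let $\approx$ be the congruence generated by the
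rules.  A word is \emph{irreducible} if it contains no right-hand side.  The
letters $c,d_0,d_1,d_2$ and their mirror images are \emph{brackets}.  A
\emph{plain} word is a nonempty factor of a bracket-free word of $R$.

Draw an arrow from the left-hand letter of each displayed rule to the first,
respectively last, letter of its right-hand side:
\begin{equation}
\label{eq:arrows}
\begin{aligned}
\text{first:}\quad
 &f\mapsto x_a\mapsto y_a\mapsto b,\quad x_b\mapsto y_b\mapsto a,\quad z_t\mapsto t,\\
 &a\mapsto c,\#,\quad b\mapsto c,\natural,\quad e\mapsto\natural;\\
\text{last:}\quad
 &f\mapsto x_b\mapsto z_b\mapsto a,\quad x_a\mapsto z_a\mapsto b,\quad y_t\mapsto t,\\
 &a\mapsto d_0,e,\quad b\mapsto d_0,d_1,\quad e\mapsto d_2.
\end{aligned}
\end{equation}
Both graphs are trees when directions are ignored.  A word derived from a left
letter ends with a left letter.  By symmetry, a word derived from a right
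letter begins with a right letter.

\begin{lemma}[Occurrences of right-hand sides]
\label{lem:handles}
Every occurrence of a right-hand side in the frontier of a derivation tree
consists of all the children of one node.
\end{lemma}

\begin{proof}
By \eqref{eq:arrows}, a subtree whose frontier begins or ends with its own root
label is a leaf.  It therefore suffices to find one letter of the occurrence
that was produced, in the same position, by the rule in question.  Moving
outwards from that letter shows that its siblings are the other leaves of the
occurrence.  By symmetry we treat only \eqref{eq:rules}.

The letters $d_1$ and $d_2$ each occur in one rule.  For $c\sigma t\sigma d_0$
use $c$; the rule for $\bar t$ is excluded because no word derived from
$\bar t$ begins with $t$.  For $\sigma ae$ use $e$, whose other occurrence in a
right-hand side follows $\natural$.  For $x_afx_b$ use $f$, whose other
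occurrences are followed by a word derived from $\tilde f$.  For $y_tx_tz_t$
use $x_t$; the rule for $f$ is excluded because no word derived from $f$ begins
with $z_a$ or ends with $y_b$.  For the remaining rules use $y_t$ and $z_t$;
the rule for $x_t$ is excluded because no word derived from $x_t$ begins or
ends with $t$.
\end{proof}

We use Adian's theorem in the following form~\cite{Adian,Remmers}.  Given a
finite monoid presentation with nonempty relation words, let each relation
contribute an undirected edge joining the first letters of its two sides.  Form
a second multigraph from the last letters.  If neither has a cycle, counting
loops and double edges, then the monoid embeds in a group.

\begin{proposition}[Structure of the skeleton language]
\label{prop:skeleton}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $R$ is the $\approx$-class of $a$.  Each live $\approx$-class contains a
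unique irreducible word and consists of the words derived from it.
\item Words with a common context in $R$ are congruent.  Distinct prefixes of
one word are incongruent.
\item In a live word, no right letter is immediately followed by a left letter.
\item Every plain word $w$ has a live extension $\gamma w\delta$ in which the
letter $\gamma$ is not right and the letter $\delta$ is not left.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:handles}, $R$ is closed under applying rules backwards, and
distinct occurrences of right-hand sides in a live word are disjoint.
Reduction is thus terminating and confluent on live words, which gives (i).

The first-letter graph of the full system is the disjoint union of the first
tree in \eqref{eq:arrows} and the mirror image of the second.  The last-letter
graph is its mirror image.  By Adian's theorem $\Gamma^*/{\approx}$ is
cancellative.  Since $\eps$ is alone in its class, (ii) follows.

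Adjacent leaves descend from adjacent siblings.  A right leaf followed by a
left leaf would require a right sibling followed by a left sibling, and no rule
has such a pair.  This proves (iii).

For (iv), let $w$ occur in a bracket-free $W\in R$.  In $\sigma We\in R$ it has
two neighbours, neither a bracket.  By \eqref{eq:arrows}, each left letter that
is not a bracket derives a word beginning with a neutral letter.  Use this fact
and its mirror image to expand the neighbours where necessary.
\end{proof}

Thus $R$ is substitutable, and $\equiv_R$ agrees with $\approx$ on live words.
For the trivial observer the primes are the classes of the letters, and the
valid rules are the twenty-four defining rules.  Hence $R\in\mathbf{FRP}$.
Moreover, $R$ is deterministic context-free: a pushdown automaton can store the
irreducible form of the prefix read so far.

\section{Gap languages over the skeleton}
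\label{sec:gaps}

We now insert words over a second alphabet between the letters of $\Gamma$.
For Theorem~\ref{thm:no-fsrp} only the case of an empty second alphabet is
needed, in which the language below is $R$ itself.

\subsection{Definition and relative classes}

Let $\eta:\Delta^*\to N$ be a morphism onto a finite monoid, and put
$\Delta_s=\eta^{-1}(s)$.  We assume that $\Delta_1=\{\eps\}$ and that
\begin{equation}
\label{eq:strict}
  \{r:sr=\tau\}\ne\{\tau\}\quad\text{and}\quad\{l:ls=\tau\}\ne\{\tau\}
  \qquad(s,\tau\in N,\ s\ne1).
  \tag{S}
\end{equation}
Put $\Sigma=\Delta\cup(\Gamma\times N)$, and call the second component of a
letter of $\Gamma\times N$ its \emph{tag}.  The \emph{skeleton} $\pi(U)$ of a
word $U$ is obtained by erasing $\Delta$ and forgetting tags.  Consider a word
\[
  u_0\gamma_1u_1\cdots\gamma_nu_n\qquad(n\ge1,\ u_i\in\Delta^*)
\]
in which all $\gamma_i$ have tag $\tau$.  The \emph{value} of the gap $u_i$ is
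$\eta(u_i)$, multiplied on the left by $\tau$ if the gap follows a right
letter, and on the right by $\tau$ if it precedes a left letter.  The word is
\emph{well spaced} if $u_1,\ldots,u_{n-1}$ all have value $\tau$.  Its left and
right \emph{margins} are the values of $u_0$ and $u_n$.  Let $C_\tau(l,w,r)$ be
the set of well-spaced words with tag $\tau$, margins $l,r$ and skeleton
congruent to $w$.  Define
\[
  \boxed{L_\eta=\bigcup_{\tau\in N}C_\tau(\tau,a,\tau).}
\]

Let $h_\eta$ equal $\eta$ on $\Delta^*$, send each well-spaced word to its
triple $(\tau,l,r)$, and send all other words to a new zero.  This is an
observer.  Elements of $N$ act on the margins, and the product of $(\tau,l,r)$
and $(\tau',l',r')$ is $(\tau,l,r')$ if $\tau=\tau'=rl'$ and zero otherwise.

\begin{lemma}[Live relative classes]
\label{lem:classes}
The language $L_\eta$ is deterministic context-free, and $h_\eta$ is admissible
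for it.  The live classes of $(L_\eta,h_\eta)$ are the sets $\Delta_s$ and the
sets $C_\tau(l,w,r)$ that contain a live word.  Each $\Delta_s$ is a syntactic
class, so every pair $(L_\eta,g)$ is unit-separated.
\end{lemma}

\begin{proof}
The language is the intersection of $\pi^{-1}(R)$ with a regular language
recognized by $h_\eta$.  It is therefore deterministic context-free, and words
with congruent skeletons and equal $h_\eta$-values are syntactically
equivalent.  Words with a common context have congruent skeletons by
Proposition~\ref{prop:skeleton}(ii).  Finally, $(a,s)\,U\in L_\eta$ holds
exactly when $U\in\Delta_s$.
\end{proof}

From now on we work with one tag $\tau$ at a time and omit it from the
notation.  Fix $\kappa\in\Delta_\tau$.  By Proposition~\ref{prop:skeleton}(iii),
every gap of a live skeleton can be given the value $\tau$ by filling it with
$\eps$ or $\kappa$.  For example,
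\[
  \hat\sigma=\#\,a\,f\,\kappa\,\tilde f\,\tilde a\,\#
\]
is well spaced.  An arbitrary observer need not refine $h_\eta$, so we also
need to know the syntactic classes.

\begin{lemma}[Syntactic classes]
\label{lem:syntactic}
Let $U\in C(l,w,r)$ be live, with $w$ plain.  Then $U'\in\syn U$ if and only if
$U'\in C(l',w,r')$ for some $l',r'$ with
\[
  \{s:sl'=\tau\}=\{s:sl=\tau\},\qquad\{s:r's=\tau\}=\{s:rs=\tau\}.
\]
These conditions force $l'=l$ if $l\in\{1,\tau\}$, and $r'=r$ if
$r\in\{1,\tau\}$.
\end{lemma}

\begin{proof}
A context tests the margins only through conditions $sl=\tau$ and $rs'=\tau$.
This proves sufficiency, and shows that the displayed sets for $U$ are
nonempty.  Conversely, take a context of $w$ in $R$ whose innermost letters are
as in Proposition~\ref{prop:skeleton}(iv).  Give all its gaps the value $\tau$,
except that arbitrary words $u,v\in\Delta^*$ are placed next to the hole.  The
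resulting context accepts exactly the words of the sets $C(l',w,r')$ with
$\eta(u)l'=\tau=r'\eta(v)$.  Varying $u$ and $v$ proves necessity.

If $l=\tau$, the first set contains $1$, so $l'=\tau$.  If $l=1$, it equals
$\{\tau\}$, so $l'=1$ by \eqref{eq:strict}.  The right margin is symmetric.
\end{proof}

\begin{corollary}[Unambiguous products]
\label{cor:products}
Let $w$ be a plain word of left letters, regarded as a word with tag $\tau$ and
empty gaps.  Then $\syn w=C(\tau,w,1)$.  If $w=w_1\cdots w_k$ is irreducible
and the $w_i$ are nonempty, then $\syn w=\syn{w_1}\cdots\syn{w_k}$, and each
word of this product factors in only one way.
\end{corollary}

\begin{proof}
The word $w$ is live and well spaced with margins $\tau,1$, so
Lemma~\ref{lem:syntactic} applies.  The skeleton of a word of $\syn w$ splits
uniquely into words derived from the $w_i$, by
Proposition~\ref{prop:skeleton}(i) and (ii).  Each part ends with a left
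letter, and the required margins arise exactly by cutting immediately after
these letters.
\end{proof}

\subsection{Generic words}

Fix an observer $g:\Sigma^*\to M$.  Let $F_\tau$ be the set of factors of words
of $L_\eta$ with tag $\tau$.  Call $\zeta\in F_\tau$ \emph{generic} if
$g(\zeta)\in Mg(v)M$ for every $v\in F_\tau$.  A word of $F_\tau$ is generic if
it has a generic factor, or the same $g$-value as a generic word.

\begin{lemma}[Generic words]
\label{lem:generic}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item There are generic words $\zeta_1,\zeta_2$ such that, for each
$\gamma\in\Theta$, some word $\zeta_\gamma\in\syn\gamma$ begins with $\zeta_1$
and ends with $\zeta_2$.
\item If $\zeta$ is generic and $u\zeta\in F_\tau$, then
$g(u\zeta v)=g(u\zeta v')$ implies $g(\zeta v)=g(\zeta v')$.  The symmetric
statement holds on the right.
\end{enumerate}
\end{lemma}

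\begin{proof}
Every word $W\in L_\eta$ with tag $\tau$ occurs in the word
$c\kappa\hat\sigma W\hat\sigma d_0\in\syn a$.  Any $n$ words of $\syn a$ can
replace occurrences of $a$ in $(\kappa\hat\sigma)^nae^n\in\syn a$.  Since $M$
is finite, $\syn a$ contains a generic word.  Substitute it for $a$ in both
copies of $\hat\sigma$ in
$c\kappa\hat\sigma\,t\,\kappa\hat\sigma d_0\in\syn t$.  This gives
$\zeta_t=\zeta_1t\zeta_2$, with the same $\zeta_1,\zeta_2$ for $t=a$ and $t=b$.
To finish (i), put
\[
 \zeta_{y_t}=\zeta_{\bar t}\,y_t\,t\,\zeta_t,\qquad
 \zeta_{z_t}=\zeta_t\,t\,z_t\,\zeta_{\bar t},\qquad
 \zeta_{x_t}=\zeta_{y_t}\,x_t\,\zeta_{z_t}.
\]

For (ii), write $g(\zeta)=mg(u)g(\zeta)m'$.  Then
$g(\zeta)=(mg(u))^ng(\zeta)(m')^n$ for every $n$.  Choosing $n\ge1$ with
$(mg(u))^n$ idempotent gives $g(\zeta)=(mg(u))^ng(\zeta)\in Mg(u\zeta)$, and
the claim follows.
\end{proof}

\begin{remark}[Symmetry]
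The sets of live and of plain skeletons are closed under mirror images, because
$\sigma$ contains $a$ and occurs in $\sigma ae\in R$.  The lemmas above thus
have mirror forms, in which words and multiplication in $N$ are reversed.  For
example, $\syn{\tilde a}=C(1,\tilde a,\tau)$.  The arguments below may be
mirrored in the same way.
\end{remark}

\section{Observer rigidity and inherent failure of FSRP}

In the next two lemmas, $g$ is any observer such that $(L_\eta,g)$ has finitely
many primes.

\begin{lemma}[Long runs are intact]
\label{lem:runs}
For each $\gamma\in\Theta$, some class $\syn{\gamma^k}$ with $k\ge1$ is intact.
\end{lemma}

\begin{proof}
All powers of $\gamma$ are plain and irreducible.  Let $S$ be the finite
semigroup $g(\syn\gamma^+)$.  Choose $u\in\syn\gamma^+$ such that $g(u)$ is an
idempotent in the minimal ideal of $S$.  Then $g(u)Sg(u)$ is a group.  With
$\omega=|M|!$, all the words
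\[
  W(v)=(uvu)^\omega\qquad(v\in\syn{\gamma^n})
\]
have $g$-value $g(u)$.  For fixed $n$ they therefore lie in one relative class
$X_n$.

Cut $W(\gamma^n)$ by an exact prime factorization of $X_n$.  Suppose that a
piece contains $j\ge1$ of the $\omega n$ displayed letters $\gamma$.  After
adding a prefix of $u$ on the left and a suffix of $u$ on the right, it lies in
$\syn{\gamma^{j'}}$ for some $j'\ge j$.  The prime and the two added words
determine $j'$.  Hence $j$ is bounded independently of $n$.

For large $n$, some piece $\gamma^k$ thus lies inside the first displayed run
$\gamma^n$, and
\[
  X_n\subseteq\syn{\gamma^i}\cdot[\gamma^k]\cdot\syn{\gamma^{i'}},
\]
where the outer classes contain the words before and after that piece.  Obtain
$v$ from $\gamma^n$ by replacing the piece with any $v'\in\syn{\gamma^k}$.
Since $W(v)\in X_n$, Corollary~\ref{cor:products} gives $v'\in[\gamma^k]$.
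\end{proof}

\begin{lemma}[Propagation of intactness]
\label{lem:propagation}
Let $w\in\Theta^+$ be plain and irreducible.  If $\syn{w'}$ is intact for some
nonempty factor $w'$ of $w$, then $\syn w$ is intact.
\end{lemma}

\begin{proof}
Let $\gamma\in\Theta$, and take $k$ from Lemma~\ref{lem:runs}.  The class
$\syn{\gamma^{2k}}$ is intact, so $g(\zeta_\gamma^{2k-1}v)$ does not depend on
$v\in\syn\gamma$.  By Lemma~\ref{lem:generic}(ii), neither does $g(\zeta_2v)$.
Symmetrically, neither does $g(v\zeta_1)$.

Write $w=\gamma_1\cdots\gamma_n$, and take $v_i\in\syn{\gamma_i}$.  In
$v_1\cdots v_n$, first replace $v_i$ by $\zeta_{\gamma_i}$ at all positions of
$w'$.  Then make the same replacement at the other positions, one at a time,
moving outwards.  No step changes the $g$-value.  Thus every word of $\syn w$
has the value $g(\zeta_{\gamma_1}\cdots\zeta_{\gamma_n})$.
\end{proof}

\begin{theorem}[Observer rigidity]
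\label{thm:rigidity}
If $(L_\eta,g)$ has FSRP, then $\syn a$ and $\syn{\tilde a}$ are intact for
every tag.
\end{theorem}

\begin{proof}
By symmetry it suffices to treat $\syn a$.  For $t\in\{a,b\}$, let $k_t\ge1$ be
least with $\syn{t^{k_t}}$ intact, and suppose that $k_a\ge2$.  Choose $t$ with
$k_t\le k_{\bar t}$, and put $k=k_t$ and $m=\lceil k/2\rceil$.  Since
$k_{\bar t}\ge\max\{k,2\}$, we have $m<k_{\bar t}$.  Put
\[
  \lambda=\bar t^{\,m}y_t\,t^{2m}\approx y_t,\qquad
  \rho=t^{2m}z_t\,\bar t^{\,m}\approx z_t.
\]
Then $\lambda x_t\rho\in\syn{x_t}$, and all words $\lambda^nx_t\rho^n$ are
plain.  Distinct powers of $\lambda$, and of $\rho$, are inequivalent by
Proposition~\ref{prop:skeleton}(ii).

The class $\syn{t^k\bar t^{\,m}}$ is intact by Lemma~\ref{lem:propagation}.  We
claim that it is prime.  An exact factorization would give a nontrivial cut
$t^k\bar t^{\,m}=w_1w_2$ with $\syn{w_1w_2}=[w_1]\cdot[w_2]$.  By
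Corollary~\ref{cor:products}, both $\syn{w_1}$ and $\syn{w_2}$ would be intact.
But either $w_1=t^i$ with $i<k_t$, or $w_2=\bar t^{\,i}$ with
$i\le m<k_{\bar t}$.  This proves the claim.  In the same way
$\syn{\bar t^{\,m}t^k}$ is prime.

Cut $\cdots\lambda\lambda\cdots$ by keeping the factor $t^k\bar t^{\,m}$ whole
at each junction and cutting the rest into letters.  Treat $\rho$ similarly,
using $\bar t^{\,m}t^k$.  These are periodic prime cuttings.
Lemma~\ref{lem:return} gives a word $U=u\lambda^ix_t\rho^jv$ lying in a prime,
where $u$ is a suffix of $y_tt^{2m}$, $v$ is a prefix of $t^{2m}z_t$, and both
contain $t^k$.  The word $U$ reduces to
\[
  u\,y_t^{\,p}\,x_t\,z_t^{\,q}\,v\qquad(pq=0).
\]
This word is plain.  It is irreducible, since it contains neither $\bar t$ nor
$y_tx_tz_t$.  Hence
\[
  \syn U=\syn u\cdot\syn{y_t^{\,p}x_tz_t^{\,q}v}.
\]
Both factors are intact by Lemma~\ref{lem:propagation}.  So $[U]=\syn U$ is
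composite, a contradiction.
\end{proof}

\begin{theorem}[Inherent failure of FSRP]
\label{thm:no-fsrp}
The deterministic context-free language $L^-=R\setminus\{a\}$ has an admissible
three-element observer with a finite prime spectrum.  There is no observer $g$
for which $(L^-,g)$ has FSRP.
\end{theorem}

\begin{proof}
Let $g_0$ be the observer whose three fibres are $\{\eps\}$, $\{a\}$ and the
set of all other words.  The languages $L^-$ and $R$ have the same live words.
Words with a common context in $L^-$ are congruent.  The empty context
separates $a$ from the other words of $R$.  Two distinct congruent words other
than $a$ are not factors of $a$, so they remain interchangeable in $L^-$.
Thus $\equiv_{L^-}$ equals ${\approx}\cap\ker g_0$ on live words, and $g_0$ is
admissible.

For $g_0$, a live $\approx$-class whose irreducible word has length at least
two is a relative class.  If that length is at least four, the class is a
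product of two such classes.  Only finitely many live relative classes remain,
so the prime spectrum is finite.

For any $g$, the pairs $(L^-,g)$ and $(R,g\times g_0)$ have the same live
classes.  The observer $g\times g_0$ separates $a$ from $\sigma ae$.
Theorem~\ref{thm:rigidity}, with $\Delta=\varnothing$ and $N=\{1\}$, shows that
FSRP fails.
\end{proof}

\section{A 24-element quotient witness}
\label{sec:24}

Let $\Delta=\{\ttp,\ttq,\tty,\pl,\dm,\tto\}$ and $T=\{\ttp,\ttq,\tty\}$.  Put
\[
  B=\{\ttp\pl,\ \ttq\pl\},\qquad Y=T(\pl T)^*\setminus\{\ttp,\ttq\}.
\]
Let $O$ be the ideal of words that are not factors of any word of
$\dm(T\pl)^*\cup(T\pl)^*\dm$.  The following $24$ sets partition $\Delta^*$:
\begin{equation}
\label{eq:24}
\begin{gathered}
O,\quad\{\eps\},\quad\{\pl\},\quad\{\dm\},\quad\{\pl\dm\};\\
\{u\ttp\},\quad\{u\ttq\},\quad uB,\quad uY,\quad uY\pl\qquad(u\in\{\eps,\pl,\dm\});\\
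uB\dm,\quad uY\pl\dm\qquad(u\in\{\eps,\pl\}).
\end{gathered}
\end{equation}
Two distinct words in a class other than $O$ agree before their first letter of
$T$ and after their last.  Adding a letter at one end therefore puts both or
neither in $O$, and in the latter case they again share a class.  So
\eqref{eq:24} is a congruence.  From now on $\eta:\Delta^*\to N$ is its quotient
morphism, and we name elements of $N$ by their classes.

\begin{proposition}[Finite structure of the witness]
\label{prop:24}
The observer $\eta$ is admissible for $\Delta^+$.  The pair $(\Delta^+,\eta)$
has UF, and the rule $O\to\{\dm\}\,B^m\,\{\dm\}$ is valid for every $m\ge2$.
\end{proposition}

\begin{proof}
The relative classes are those in \eqref{eq:24}, and admissibility is
immediate.  The six classes of letters are prime.  So is $B$, because the only
cut of $\ttp\pl$ gives two singletons.  Every other non-unit class is displayed
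in \eqref{eq:24} as a product of these seven.

An exact prime factorization cuts a shortest word of the class.  Such a word
has at most one letter of $T$, so the only possible pieces longer than a letter
are the words of $B$.  If a word of $B$ occurs, it must be kept whole, since
otherwise the product is a singleton.  This proves UF.

The proper blocks of length at least two in the stated rule have quotient
products $\dm B$, $B\dm$, $Y\pl$, $\dm Y\pl$ or $Y\pl\dm$.  All five are
composite.
\end{proof}

\begin{lemma}[Division in the witness]
\label{lem:division}
The monoid $N$ satisfies \eqref{eq:strict}.  It also has the following
properties and their left--right duals.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $l\ne\tau$ and $Nl=N\tau$, then $l=\eta(\delta)\tau$ for some letter
$\delta$.
\item Let $(\tau,\kappa)$ be $(B,\ttp\pl)$, $(Y,\tty)$ or $(O,\tto)$.  If
$\kappa'$ is a proper, possibly empty, suffix of $\kappa$ and $l\in N\tau$,
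then $\{s:s\eta(\kappa')=\tau\}\ne\{s:sl=\tau\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For \eqref{eq:strict}, suppose that $s\tau=\tau$ with $s\ne1$, so that the
class $\tau$ is infinite.  We find $r\ne\tau$ with $sr=\tau$.  If $s=\tau=O$,
take $r=1$.  If $\tau=O\ne s$, take the class of the last letter of a word of
$s$; the square of every letter lies in $O$.  Otherwise $\tau=uYv$.  Then
$s^2\ne O$, so the words of $s$ contain a letter of $T$, and $r=\eta(u\ttp v)$
works.  The other half of \eqref{eq:strict} is proved in the same way.

In (i), both classes are infinite and differ from $O$.  They have the same
ending and do not begin with $\dm$.  Hence $\{l,\tau\}=\{Yv,\pl Yv\}$, and
$\delta$ is $\pl$ or $\tty$.  In the dual statement the pair is $\{uY,uY\pl\}$.

In (ii), the case $\kappa'=\eps$ follows from \eqref{eq:strict}, as $l\ne1$.
Otherwise $\tau=B$ and $\kappa'=\pl$.  Then $\eta(\ttp)$ lies in the first set
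but not the second, because all words of $B$ have length two.  The dual case
uses $\eta(\pl)$.
\end{proof}

\section{An observer-independent FSRP--FRP separation}

Theorem~\ref{thm:repair} repairs the pair $(\Delta^+,\eta)$ by splitting its
classes.  We show that $(L_\eta,h_\eta)$ retains UF and FSRP, while any
splitting of these classes in $L_\eta$ destroys FSRP.

\subsection{Finite-state presentation and unique factorization}

In this subsection the observer is $h_\eta$.  A prime not contained in
$\Delta^*$ is called a \emph{skeleton prime}.

\begin{lemma}[Shape of the primes]
\label{lem:primes}
Every skeleton prime is a class $C(l,\gamma,r)$ containing a word whose
skeleton is the single letter $\gamma$.  Moreover, $l=1$ unless $\gamma$ is a
left letter, and $r=1$ unless $\gamma$ is a right letter.  In particular, the
prime spectrum is finite.
\end{lemma}

\begin{proof}
Let $X$ be a live class with margins $l,r$.  Suppose that all skeletons of
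words of $X$ are derived from one word $\gamma w$, with $\gamma\in\Gamma$ and
$w\ne\eps$.  If $\gamma$ is not a right letter, then
$X=C(l,\gamma,1)\cdot C(\tau,w,r)$.  If $\gamma$ is a right letter, then $w$
does not begin with a left letter, and $X=C(l,\gamma,\tau)\cdot C(1,w,r)$.  In
both cases $X$ is composite.

A skeleton prime $X$ therefore has a single letter $\gamma$ as its irreducible
skeleton.  If $\gamma$ is not a right letter, then
$X=C(l,\gamma,1)\cdot\Delta_r$, so $r=1$.  The statement about $l$ is
symmetric.

It remains to find a word of $X$ with skeleton $\gamma$.  This is immediate for
neutral $\gamma$, so by symmetry let $\gamma$ be a left letter.  If
$l\in N\tau$, then $X$ contains a word $u\gamma$ with $u\in\Delta^*$.
Otherwise every skeleton in $X$ begins with a neutral letter.  In the first
graph of \eqref{eq:arrows}, at most one directed path leads from $\gamma$ to a
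neutral letter.  All these skeletons are thus derived from one word of length
at least two, and $X$ is composite by the first paragraph.
\end{proof}

\begin{proposition}[FSRP for the gap language]
\label{prop:fsrp}
The pair $(L_\eta,h_\eta)$ has FSRP.
\end{proposition}

\begin{proof}
Let $P\to\alpha$ be valid, and let $w$ list the letters of the skeleton primes
in $\alpha$.  We first bound $|w|$.  If $w\ne\eps$, it is derived from the
letter of $P$.

Suppose that the right-hand side of a rule for $\gamma$ occurs in $w$ and meets
neither end of $w$.  By symmetry let $\gamma$ be a left letter.  The last
letter of the occurrence is left.  The letter before the occurrence is not
right, by Proposition~\ref{prop:skeleton}(iii) applied after reduction.  The
primes of these two letters thus have right margin $1$.  The block of $\alpha$
that starts just after the earlier prime and ends with the later one has
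quotient product $C(\tau,\gamma,1)$.  This class contains a letter and is
prime, contrary to validity.

Every internal node of the derivation tree of $w$ is, or lies above, a node
whose children are all leaves.  By the preceding paragraph, all internal nodes
lie on the leftmost or rightmost branch.  These branches have bounded length by
\eqref{eq:arrows}.  So $|w|$ is bounded.

By Lemma~\ref{lem:classes}, the quotient products of blocks of valid right-hand
sides now form a finite set $\mathcal B$.  As in~\cite[Section~10]{Kuriyama},
an automaton can store the quotient product of the prefix read so far and the
set of quotient products of its nonempty proper suffixes.  It rejects if one of
them leaves $\mathcal B$, so it has finitely many states.  This information
lets it test each block for primality when the block is completed.  Hence every
$\Val_P$ is regular.
\end{proof}

\begin{proposition}[UF for the gap language]
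\label{prop:uf}
The pair $(L_\eta,h_\eta)$ has UF.
\end{proposition}

\begin{proof}
The classes $\Delta_s$ are covered by Proposition~\ref{prop:24}.  Let $X$ be
another live class, and fix a word of $X$ with a shortest skeleton
$\gamma_1\cdots\gamma_n$.  By Lemma~\ref{lem:primes}, every exact prime
factorization of $X$ has exactly $n$ skeleton primes.  Cutting the fixed word
shows that they have the form $C(l_i,\gamma_i,r_i)$.

Restrict the factorization to words with skeleton $\gamma_1\cdots\gamma_n$.  On
both sides of the equality the gaps vary independently, so we can compare them
one at a time.  Let $s$ be the value prescribed for gap $i$, and let
$X_1,\ldots,X_k\subseteq\Delta^*$ be the primes placed in that gap.  If the gap
neither follows a right letter nor precedes a left letter, the adjacent margins
are $1$ and $X_1\cdots X_k=\Delta_s$.  This determines the $X_j$ by
Proposition~\ref{prop:24}.

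Otherwise, by symmetry, the gap precedes a left letter, and then it does not
follow a right letter.  With $G(l)=\{u\in\Delta^*:\eta(u)\tau=l\}$ we obtain
\[
  X_1\cdots X_k\cdot G(l_{i+1})=G(s).
\]
If $s=\tau$, the right side contains $\eps$, so $k=0$ and $l_{i+1}=\tau$.  If
$s\ne\tau$, then $i=0$, and $Ns=N\tau$ because $X$ is live.  By
Lemma~\ref{lem:division}(i), $G(s)$ contains a letter $\delta$.  So either
$k=0$ and $l_1=s$, or $k=1$, $X_1=[\delta]$ and $l_1=\tau$.

It remains to see that these two possibilities cannot both occur for $X$.  A
word has at most one prefix with right margin $1$ and skeleton congruent to
$\gamma_1$.  Comparing these prefixes in two such factorizations would give
$C(s,\gamma_1,1)=[\delta]\cdot C(\tau,\gamma_1,1)$, although the left side is
prime.
\end{proof}

\subsection{No observer can split the witness}

\begin{theorem}[Rigidity of the finite quotient]
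\label{thm:frozen}
If $(L_\eta,g)$ has FSRP, then every $\Delta_s$ is intact.
\end{theorem}

\begin{proof}
By \eqref{eq:24} it suffices to show that $\Delta_\tau$ is intact for the three
pairs $(\tau,\kappa)$ of Lemma~\ref{lem:division}(ii).  Work with tag $\tau$.
By Theorem~\ref{thm:rigidity}, the classes $\syn a$ and $\syn{\tilde a}$ are
intact.  They contain generic words, so the letters $a$ and $\tilde a$ are
themselves generic.

\emph{A straddling prime.}
For $u\in\Delta_\tau$, the word $\kappa\hat\sigma\,u\,\hat\sigma aee$ lies in
$\syn a$.  Applying Lemma~\ref{lem:generic}(ii) on both sides shows that
$g(\tilde a\#u\#a)$ does not depend on $u$.  Thus
\[
  \tilde a\#\,\Delta_\tau\,\#a\subseteq[\tilde a\#\kappa\#a].
\]
Cut $\tilde a\#\kappa\#a$ by an exact prime factorization of its class.  If
both ends of $\kappa$ are cut points, the class is contained in
$\syn{\tilde a\#}\cdot[\kappa]\cdot\syn{\#a}$.  By Lemma~\ref{lem:syntactic},
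the two outer classes have both margins equal to $1$.  It follows that
$\Delta_\tau\subseteq[\kappa]$, as required.

We show that the other case is impossible.  By symmetry, suppose that the left
end of $\kappa$ is not a cut point.  Put $\lambda=\kappa\hat\sigma$, so that
$\lambda ae\in\syn a$.  In $\cdots\lambda\lambda\cdots$, cut the factor
$\tilde a\#\kappa\#a$ at each junction as above, and cut the rest into letters.
No junction is a cut point.  Lemma~\ref{lem:return}, with $\rho=e$, gives a
prime $[U]$ with
\[
  U=u\,\lambda^i\,a\,e^j,\qquad
  u\text{ a nonempty proper suffix of }\lambda.
\]

\emph{A syntactic cut.}
We claim that all skeletons of words of $\syn U$ are derived from one word
$w\,ae^k$, where $w$ is a nonempty suffix of a power of $\sigma$.  The
irreducible form of $\pi(U)$ has this shape unless it is $ae^k$.  In that case
$u=\kappa'\hat\sigma$ for a proper suffix $\kappa'$ of $\kappa$.  By
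Lemmas~\ref{lem:syntactic} and~\ref{lem:division}(ii), no word of $\syn U$ has
its left margin in $N\tau$.  So none of their skeletons begins with a left
letter, and all are derived from $\sigma ae^{k+1}$.  This proves the claim.

The word $w$ ends in $\#$, and all words of $\syn U$ have right margin $1$.
Hence each $U'\in\syn U$ factors as
\[
  U'=U_1'U_2',\qquad U_1'\in C(l',w,1),\quad U_2'\in\syn{ae^k},
\]
where $l'$ is its left margin.  Write $U=U_1U_2$ for this factorization of $U$.
Lemma~\ref{lem:syntactic}, applied to $U$ and then to $U_1$, gives
$U_1'\in\syn{U_1}$.

\emph{The cut is exact for $g$.}
For $v\in\syn{e^k}$ we have $\lambda^kav\in\syn a$.  By
Lemma~\ref{lem:generic}(ii), $g(av)$ does not depend on $v$.  Thus
$\syn{ae^k}=\syn a\cdot\syn{e^k}$ is intact.

Now let $U'\in[U]$.  Then $U_2'\in[U_2]$ and $g(U_1'U_2)=g(U_1U_2)$.  If
$w=\#$, then $u=\#$ and the left margin is $1$, so $U_1'=U_1=\#$.  Otherwise
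$w$ ends in $\tilde a\#$, and there are words $V',V$ with
\[
  U_1'\in V'\syn{\tilde a}\#,\qquad U_1\in V\syn{\tilde a}\#.
\]
Since $\syn{\tilde a}$ is intact, $g(V'\tilde a\#U_2)=g(V\tilde a\#U_2)$.
Lemma~\ref{lem:generic}(ii) gives $g(V'\tilde a)=g(V\tilde a)$, and hence
$g(U_1')=g(U_1)$.  In both cases $U_1'\in[U_1]$.  Therefore
$[U]=[U_1]\cdot[U_2]$, contradicting primality.
\end{proof}

\begin{theorem}[Inherent failure of FRP under unique factorization]
\label{thm:no-frp}
For the $24$-element quotient $\eta$, the deterministic context-free language
$L_\eta$ has an admissible observer with UF and FSRP.  There is no observer $g$
for which $(L_\eta,g)$ has FRP.
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lem:classes} together with
Propositions~\ref{prop:fsrp} and~\ref{prop:uf}.  If $(L_\eta,g)$ had FRP, it
would have FSRP.  By Lemma~\ref{lem:classes} and Theorem~\ref{thm:frozen}, the
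sets in \eqref{eq:24} would then be live relative classes.  Their exact factors
lie in $\Delta^*$, so primality and validity among them would be as in
Proposition~\ref{prop:24}.  That proposition supplies infinitely many valid
rules, a contradiction.
\end{proof}

\section{Resulting hierarchy and separations}

Theorems~\ref{thm:repair}, \ref{thm:no-fsrp} and~\ref{thm:no-frp}, together
with the nonregular language $R$, give
\[
  \mathbf{REG}\subsetneq\mathbf{FRP}\subsetneq\mathbf{FSRP}\subsetneq\mathbf{FPS}.
\]
In the table, ``yes'' refers to some admissible observer and ``never'' to all
finite observers.
\begin{center}
\begin{tabular}{lccc}
\toprule
Language & finite prime spectrum & FSRP & FRP\\
\midrule
any regular language & yes & yes & yes\\
$R$ & yes & yes & yes\\
$L_\eta$ & yes & yes, with UF & never\\
$R\setminus\{a\}$ & yes & never & never\\
\bottomrule
\end{tabular}
\end{center}
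Neither $\mathbf{FRP}$ nor $\mathbf{FSRP}$ is closed under deleting one word.
The length threshold of Theorem~\ref{thm:repair} also behaves in opposite ways
on the two sides of regularity.  It repairs every regular language, whereas on
$R$ it separates $a$ from $\sigma ae$, after which no further refinement has
FSRP.

\section{Open problems and next steps}

\begin{question}[Repair for linear languages]
Generic words exist in $R$ because one sentence can contain any finite set of
other sentences.  Does every linear context-free language in $\mathbf{FPS}$
belong to $\mathbf{FRP}$?
\end{question}

\begin{question}[Unique factorization at the upper level]
Does every language that has an admissible observer with UF and a finite prime
spectrum belong to $\mathbf{FSRP}$?
\end{question}

\section{Conclusion}

For regular languages, failure of finite relative-prime presentation is always
due to the choice of observer.  For deterministic context-free languages it can
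be a property of the language.  Nested recursion can prevent an observer from
making the distinctions that a repair needs, so that $L_\eta$ requires
infinitely many valid rules under every observer.  It can also make a single
forced distinction fatal, so that $R\setminus\{a\}$ has no finite-state
relative-prime presentation at all.

\end{document}
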